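# Minimax Optimal Learning with Gradient Errors Bounded Only toward the Optimum

Claude

*Autonomous unpublished manuscript*

## Abstract

The convergence theorem for *AsynGrad* (Sun, 2016) bounds the gradient error only through its inner product with $w-w^*$, by a number $\tau$. For a $c$-strongly convex, $q$-smooth objective, it guarantees accuracies above $2q\tau/c$. We show that the true error floor is $\theta\tau$, where $\theta=\sqrt q/(\sqrt q+\sqrt c)$. A simple variant of *AsynGrad* approaches this floor at the optimal rate $1/t$. We then characterize the best dimension-free guarantee after $t$ updates, including its constant, by a variational formula $V_t$. A projected linear method comes arbitrarily close to $V_t$. In high dimension no method beats the same formula with the squared gradient bound $\kappa^2$ replaced by $\kappa^2-10q^2R^2$, where $R$ bounds the initial distance.

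## 1 Introduction

When stochastic gradient descent (SGD) runs on several threads without locks, its update terms contain errors. One line of work models the delays that cause them (Niu et al., 2011; Mania et al., 2017; Mishchenko et al., 2022). Another bounds the norm of the error (Nedić and Bertsekas, 2010; Ajalloeian and Stich, 2020). Sun (2016) asks for less: the inner product of the mean error with $w-w^*$ is at most $\tau$. Marsden et al. (2025) use a related condition for cutting plane methods, whose cost depends on the dimension. We study dimension-free guarantees in Sun's model.

Sun proves that *AsynGrad* reaches any expected error $\epsilon>2q\tau/c$ after

$$t=\Big\lceil\frac{q\kappa^2\log(qR^2/\epsilon)}{c(c\epsilon-2q\tau)}\Big\rceil$$

updates. This is not the right benchmark, because two standard proofs for SGD use only inner products with $w-w^*$ and therefore carry over. Weighted averaging (Lacoste-Julien et al., 2012) and the last-iterate recursion (Nemirovski et al., 2009) give, respectively, the errors

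$$\tau+\frac{2\kappa^2}{c(t+1)}\qquad\text{and}\qquad\frac q{2c}\Big(\tau+\frac{\kappa^2}{ct}\Big).\tag{1}$$

These are the best dimension-free bounds we know in this model.

We show that neither has the right floor when $q>c$. The right floor is $\theta\tau$, and the error can be brought below $\theta\big(\tau+1.9\kappa^2/(ct)\big)$. The gain over Sun's theorem grows with $q/c$, while the gain over (1) is a constant factor. Our main result, Theorem 2, shows how far any improvement can go: it gives upper and lower bounds on the minimax error by the same formula.

The proofs draw on several earlier ideas. Worst cases are treated as convex programs, as in performance estimation (Drori and Teboulle, 2014; Taylor et al., 2017). Drori and Taylor (2020) derive methods from dual solutions of such programs, and Guille-Escuret et al. (2022) prove exact optimality under a different one-point condition. Our step from a dual solution to a method is an inertia argument of the kind used in $H^\infty$ estimation (Hassibi et al., 1999), extended to allow projections. The lower bound uses random rotations, as in Woodworth and Srebro (2016).

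## 2 *BlendGrad* and Optimal Learning with Gradient Error

As in Sun's analysis, the shared weights receive a sequence of inexact updates. Let $f:\mathbb R^d\to\mathbb R$ have minimizer $w^*$. Let $\mathcal W$ be a known closed convex set containing $w^*$ and the initial weights $w_1$, and let $\Pi$ be the projection onto $\mathcal W$. At step $j$, a method chooses $w_j\in\mathcal W$ and receives an update term $s_j$.

### 2.1 *BlendGrad* Algorithm

For $0<c\le q$, define

$$\theta=\frac{\sqrt q}{\sqrt q+\sqrt c},\qquad \alpha=\frac{q}{4q-2c},\qquad \beta=\frac{2\theta+1}4,\qquad \rho=\frac{\sqrt{qc}}{2q-c}.$$

Note that $\frac14<\alpha\le\frac12\le\beta$ and $0<\rho\le1$.

**Algorithm 1** *BlendGrad*

1. For $j=1,\dots,t$, set $w_{j+1}=\Pi(w_j-\gamma_js_j)$, where $\gamma_j=\dfrac{\theta}{\alpha c(j+1)}$.
2. Return $\displaystyle\hat w=\rho\,w_{t+1}+(1-\rho)\sum_{j=1}^t\frac{2j}{t(t+1)}\,w_j$.

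The updates are those of projected *AsynGrad* with a decreasing learning rate. The output blends the last iterate with an average. The algorithm does not use $\tau$, $\kappa$ or $\epsilon$, and it can be stopped at any time.

### 2.2 Theoretical Analysis

We assume throughout that $f$ is $c$-strongly convex on $\mathbb R^d$ and that $\nabla f$ is $q$-Lipschitz. Write $\mathbb E_j$ for expectation given the history up to $w_j$. For some $\kappa>0$ and $\tau\ge0$, the update terms satisfy

$$\mathbb E_j\|s_j\|^2\le\kappa^2,\qquad \langle\nabla f(w_j)-\mathbb E_js_j,\;w_j-w^*\rangle\le\tau.\tag{2}$$

These are Sun's conditions (6) and (8), relaxed to a second moment and to errors that may depend on the history. The *error* of an output $\hat w$ is $\mathbb E[f(\hat w)-f(w^*)]$.

**Theorem 1** (*BlendGrad* convergence)**.** *For every $t\ge1$, the error of Algorithm 1 is at most*

$$\theta\tau+\frac{\theta^2\kappa^2}{\alpha c(t+1)}.$$

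*In particular, $\lceil4\kappa^2/(c(\epsilon-\theta\tau))\rceil$ updates suffice for any $\epsilon>\theta\tau$.*

We now turn to the best possible guarantee. Fix $R>0$. Given $d$, $\mathcal W$ and $w_1$, take the infimum over randomized $t$-step methods of the worst error on instances with $\|w_1-w^*\|\le R$. The *minimax error* $E_t$ is the supremum of this quantity over $d$, $\mathcal W$ and $w_1$.

Let $\mathcal F$ be the class of $c$-strongly convex functions with $q$-Lipschitz gradient, in any finite dimension, whose minimum is $f(0)=0$. For $f\in\mathcal F$, put $\varphi(x)=\langle\nabla f(x),x\rangle$.

A *chain* consists of $f\in\mathcal F$ and mutually orthogonal vectors $u_1,\dots,u_{t+1}$, possibly zero. For $\xi\in\mathbb R^t$, write

$$x_j=u_j+\dots+u_{t+1},\qquad \hat x(\xi)=u_{t+1}+\sum_{j\le t}\xi_ju_j.\tag{3}$$

The chain is *admissible* if

$$\|x_1\|\le R\qquad\text{and}\qquad\varphi(x_j)\le\tau+\kappa\|u_j\|\quad(j\le t).$$

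Its *value* is $\min_\xi f(\hat x(\xi))$. Let $V_t=V_t(\kappa,R)$ be the supremum of the values of admissible chains. Clearly $V_t\le qR^2/2$.

**Theorem 2** (minimax error)**.**

*(a) Let $\kappa\ge2cR$ and $v>V_t$. There are scalars $A_{ji},B_{ji}$, depending only on $c,q,\kappa,\tau,R,t,v$, for which the method*

$$y_j=w_1+\sum_{i<j}\big(A_{ji}s_i+B_{ji}(y_i-w_i)\big),\qquad w_j=\Pi(y_j),\qquad \hat w=y_{t+1}\tag{4}$$

*has error at most $v$. Hence $E_t\le V_t(\kappa,R)$.*

*(b) If $\kappa^2>10q^2R^2$, then*

$$E_t\ge V_t\big(\sqrt{\kappa^2-10q^2R^2},\,R\big).$$

*This holds even when $s_j=s(w_j)$ for a fixed deterministic map $s$.*

**Theorem 3** (size of the minimax error)**.** *Let*

$$g(r)=\min\{\alpha,\ \beta r(1-r)+\alpha r^2\},\qquad K=\frac{\theta^2}4\Big(\int_0^1\frac{dr}{\sqrt{g(r)}}\Big)^2.$$

*(a) For every $t\ge 1$, $V_t\le\theta\tau+K\kappa^2/(ct)$. Moreover, $K<1.9\,\theta$.*

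*(b) If $R^2>\tau/\sqrt{qc}$, then $V_t\ge\theta\tau+(\theta-o(1))\kappa^2/(ct)$ as $t\to\infty$.*

*(c) If $R^2\ge\tau/\sqrt{qc}$ and $\kappa^2\ge4\tau\sqrt{qc}$, then every method has worst error at least $\theta\tau$, already for $d=1$.*

**Corollary 4.** *Let $\kappa\ge2cR$. For every integer $n\ge1$,*

$$\Big(1-\frac{10q^2\tau}{c\kappa^2}-\frac{10q^2}{c^2n}\Big)V_{t+n}\le E_t\le V_t.\tag{5}$$

*If also $\tau/\sqrt{qc}\le R^2<\kappa^2/(10q^2)$, then*

$$\Big(1-\frac{10q^2R^2}{\kappa^2}\Big)(V_t-\theta\tau)\le E_t-\theta\tau\le V_t-\theta\tau.\tag{6}$$

Section 4 contains the proofs.

To read (5), fix $c,q,\kappa,R$, take $n=\lceil\sqrt t\rceil$, and let $t\to\infty$ and $\tau\to0$ at any relative speed. Then a method of the form (4), with $(1+o(1))t$ updates, has error at most $(1+o(1))E_t$. Inequality (6) covers the final convergence region emphasized by Sun. When $qR\ll\kappa$, it determines even the excess over the floor, for every $t$.

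## 3 Comparison of the Bounds

Table 1 evaluates the formulas above; we report no experiments. The floor is in units of $\tau$, and the rate is the coefficient of $\kappa^2/(ct)$.

| $q/c$ | Floor, Sun | Floor, best of (1) | Floor $\theta$ | Rate, best of (1) | Rate $K$ |
|---|---|---|---|---|---|
| 1 | 2 | 0.5 | 0.5 | 0.5 | 0.5 |
| 2 | 4 | 1 | 0.59 | 1 | 0.74 |
| 4 | 8 | 1 | 0.67 | 2 | 0.95 |
| 100 | 200 | 1 | 0.91 | 2 | 1.61 |

Table 1: Error floors and rate coefficients.

The coefficient $K$ is an explicit upper bound for method (4), and we do not claim it is optimal. That method needs the horizon in advance and stores its past updates. *BlendGrad* stores two vectors and has the same floor, with the coefficient $\theta^2/\alpha<4$.

## 4 Proof

We first prove Theorem 1. For Theorem 2(a), we obtain a quadratic certificate by duality and then convert it into a method. The lower bound and the estimates of $V_t$ come last. In the upper bounds we translate so that $w^*=0$ and $f\in\mathcal F$.

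### 4.1 Recursion Formula

**Lemma 5.** *Let $f\in\mathcal F$, let $x_1,\dots,x_t,y$ be any points, and let $\lambda_j\ge0$ sum to one. Put $\bar x=\sum\lambda_jx_j$ and $S=\sum\lambda_j\|x_j-\bar x\|^2$. Then*

$$f\big((1-\rho)\bar x+\rho y\big)\le\theta\sum_j\lambda_j\varphi(x_j)-c\beta S-c\alpha\|\bar x\|^2+c\alpha\|y\|^2.$$

*Proof.* By scaling assume $c=1$, and by continuity in $q$ assume $L=q-1>0$. Put $m=\sqrt q$ and $e(x)=\nabla f(x)-mx$. The standard interpolation inequality (Taylor et al., 2017) is

$$f(a)\le f(b)+\langle\nabla f(a),a-b\rangle-\frac{\|a-b\|^2}2-\frac{\|\nabla f(a)-\nabla f(b)-(a-b)\|^2}{2L}.$$

Since $(m-1)/L=1-\theta$, it can be written as

$$f(a)\le f(b)+\langle\nabla f(a),a-b\rangle-(1-\theta)\langle\nabla f(a)-\nabla f(b),a-b\rangle-\frac{\|e(a)-e(b)\|^2}{2L}.$$

Let $\hat x=(1-\rho)\bar x+\rho y$, $\hat e=e(\hat x)$, $\Delta_j=x_j-\hat x$ and $k_j=e(x_j)-\hat e/2$. Add the inequalities for $(a,b)=(\hat x,x_j)$ and $(a,b)=(x_j,0)$. Using $(1-\theta)m=\theta$, we get

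$$f(\hat x)\le\theta\varphi(x_j)-m\langle\hat x,\Delta_j\rangle-\theta\|\Delta_j\|^2-\Big[\frac{\|k_j\|^2}L+(1-\theta)\langle k_j,\Delta_j\rangle\Big]-\Big[\frac{\|\hat e\|^2}{4L}+\frac{1+\theta}2\langle\hat e,\Delta_j\rangle\Big].$$

The first bracket is at least $-\frac14L(1-\theta)^2\|\Delta_j\|^2=-(\theta-\beta)\|\Delta_j\|^2$.

Now average over $j$, and put $\delta=\bar x-\hat x$. The average of the second bracket is at least $-\frac14L(1+\theta)^2\|\delta\|^2$. Also $\sum\lambda_j\|\Delta_j\|^2=S+\|\delta\|^2$. Therefore

$$f(\hat x)\le\theta\sum_j\lambda_j\varphi(x_j)-\beta S-m\langle\bar x,\delta\rangle+\Big(m-\beta+\frac{L(1+\theta)^2}4\Big)\|\delta\|^2.$$

With $\theta=m/(m+1)$, the last coefficient equals $q-\frac12$. Substitute $\delta=\rho(\bar x-y)$, and use $m\rho=2\alpha$ and $(q-\frac12)\rho^2=\alpha$. The last two terms become $\alpha\|y\|^2-\alpha\|\bar x\|^2$. □

*Proof of Theorem 1.* Let $a_j=\mathbb E\|w_j\|^2$ and $\mu=\alpha c/\theta$. By (2) and nonexpansiveness of $\Pi$,

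$$a_{j+1}\le a_j-2\gamma_j\big(\mathbb E\varphi(w_j)-\tau\big)+\gamma_j^2\kappa^2.$$

Since $\gamma_j=1/(\mu(j+1))$, this gives

$$\mathbb E\varphi(w_j)-\mu a_j\le\tau+\frac{\mu(j-1)}2a_j-\frac{\mu(j+1)}2a_{j+1}+\frac{\kappa^2}{2\mu(j+1)}.$$

Sum with the weights $\lambda_j=2j/(t(t+1))$, as in Lacoste-Julien et al. (2012), but keep the final term:

$$\sum_j\lambda_j\big(\mathbb E\varphi(w_j)-\mu a_j\big)+\mu a_{t+1}\le\tau+\frac{\kappa^2}{\mu(t+1)}.$$

Apply Lemma 5 with $x_j=w_j$ and $y=w_{t+1}$. Because $\beta\ge\alpha$ and $S+\|\bar x\|^2=\sum\lambda_j\|x_j\|^2$, the error is at most $\theta$ times the left side. □

### 4.2 A Quadratic Certificate

**Mixing.** Scaling a chain by $\eta>0$ means replacing $f$ by $\eta f(\cdot/\sqrt\eta)\in\mathcal F$ and $u_j$ by $\sqrt\eta\,u_j$. This multiplies the quantities

$$\langle u_i,u_j\rangle,\qquad\varphi(x_j),\qquad f(\hat x(\xi))\tag{7}$$

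by $\eta$. In the direct sum of two chains, with function $f(x)+f'(x')$, these quantities add. To *mix* two chains, scale them by $1-\eta$ and $\eta$ and take the direct sum. Mixing preserves admissibility, because the square root is concave.

The *small chain* has $f=\frac c2\|\cdot\|^2$ and $\|u_j\|=\ell$ for all $j$. For small $\ell>0$, it satisfies every admissibility inequality strictly.

Given $\xi$ and $j\le t$, let $v_j\in\mathbb R^{t+1}$ have ones in positions $1,\dots,j$, zeros in positions $j+1,\dots,t$, and last entry $\xi_j$. Let $v_{t+1}=(1,\dots,1)$. Then (3) says that $(x_1,\dots,x_t,\hat x)=\sum_j u_jv_j$. We apply a quadratic form on $\mathbb R^{t+1}$ to a tuple of vectors by summing over coordinates.

**Lemma 6.** *Let $\kappa\ge2cR$ and $v>V_t$. There exist $\xi$, numbers $\mu_j,\nu\ge0$ and $\omega_j>0$, and a quadratic form $Q$ with the following properties. For all $f\in\mathcal F$ and all points $x_1,\dots,x_t,\hat x$,*

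$$f(\hat x)\le\sum_j\mu_j\varphi(x_j)+\nu\|x_1\|^2-Q(x_1,\dots,x_t,\hat x).\tag{8}$$

*Moreover,*

$$\tau\sum_j\mu_j+\nu R^2+\kappa^2\sum_j\frac{\mu_j^2}{4\omega_j}\le v,\tag{9}$$

$$Q(v_{t+1})>0,\qquad Q(v_j)>\omega_j\ \ (1\le j\le t),\qquad Q(v_j-v_{j-1})\le\omega_j\ \ (2\le j\le t).\tag{10}$$

*Proof.* **Step 1: one $\xi$ for all chains.** Mix any admissible chain with the small chain, giving the latter weight $\eta$. The mixture has value at most $V_t$, so some $\xi$ satisfies

$$(1-\eta)f(\hat x(\xi))+\eta c\ell^2\|\xi\|^2/2\le V_t.$$

This $\xi$ lies in a closed ball that does not depend on the chain.

We use the minimax theorem of Fan (1953): $\min_X\sup_Y=\sup_Y\min_X$ when $X$ is compact and convex, the payoff is continuous and convex on $X$, and every convex combination of two payoff functions is dominated by a third. Mixing gives the last property. Hence a single $\xi$ has $f(\hat x(\xi))\le V_t/(1-\eta)$ for all admissible chains.

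Take $\eta$ small. The payoffs are uniformly Lipschitz on bounded sets of $\xi$, so we may perturb $\xi$ to have $\xi_t\ne1$, while keeping a bound $v'<v$. The vectors $v_1,\dots,v_{t+1}$ are then a basis.

**Step 2: multipliers.** As $f$ ranges over $\mathcal F$ and the $u_j$ range over *arbitrary* vectors, the data (7) form a convex cone, by scaling and direct sums. Define the concave function

$$\Psi(b)=\begin{cases}\kappa\sqrt b,&0\le b\le\kappa^2/(4c^2),\\ \kappa^2/(4c)+cb,&b>\kappa^2/(4c^2).\end{cases}$$

Maximize $f(\hat x)$ over this cone and over $b_1,\dots,b_t\ge0$, subject to

$$\varphi(x_j)\le\tau+\Psi(b_j),\qquad b_j\le\|u_j\|^2,\qquad\|x_1\|^2\le R^2,\qquad\langle u_i,u_j\rangle=0\ \ (i<j).$$

A feasible point has $b_j\le R^2\le\kappa^2/(4c^2)$, so it is an admissible chain. The optimal value is therefore at most $v'$.

The small chain, with $b_j$ just below $\ell^2$, satisfies the inequalities strictly and has a positive definite Gram matrix. So the program stays feasible under all small perturbations of its constraints. Its concave value function thus has a supergradient at zero.

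This yields multipliers $\mu_j,\omega_j,\nu\ge0$ and a form

$$Q=\sum_{j\le t}\omega_j\|u_j\|^2+\sum_{i<j\le t+1}C_{ij}\langle u_i,u_j\rangle$$

such that, on the whole cone and for all $b\ge0$,

$$\Big[f(\hat x)-\sum_j\mu_j\varphi(x_j)-\nu\|x_1\|^2+Q\Big]+\tau\sum_j\mu_j+\nu R^2+\sum_j\big(\mu_j\Psi(b_j)-\omega_jb_j\big)\le v'.$$

The bracket is homogeneous and bounded above, so it is nonpositive. Since the $v_j$ are a basis, this is (8), with $Q(v_j)=\omega_j$ for $j\le t$ and $Q(v_{t+1})=0$.

Now take all $u_j=0$. Letting $b_j\to\infty$ shows that $\omega_j\ge c\mu_j$. Using $\Psi(b)\ge\kappa\sqrt b$ and maximizing over $b$ gives (9) with $v'$ in place of $v$, where $0/0=0$.

**Step 3: condition (10).** For $2\le j\le t$, apply (8) to $f(x)=cx^2/2$ at the tuple $v_j-v_{j-1}$. This gives $Q(v_j-v_{j-1})\le c\mu_j\le\omega_j$.

Finally, add $2\zeta\|x_1\|^2$ to $Q$, add $2\zeta$ to $\nu$, and add $\zeta$ to each $\omega_j$. For small $\zeta>0$, all of (8)–(10) hold. □

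### 4.3 From the Certificate to a Method

**Lemma 7.** *Assume (10) and $\omega_j>0$. There is a method of the form (4) which, for arbitrary inputs $h_1,\dots,h_t$ in place of the $s_j$, satisfies*

$$\sum_j\langle h_j,w_j-w^*\rangle\le Q(w_1-w^*,\dots,w_t-w^*,\hat w-w^*)+\sum_j\frac{\|h_j\|^2}{4\omega_j}$$

*for every $w^*\in\mathcal W$. Its coefficients depend only on $Q$ and the $\omega_j$.*

*Proof.* Take scalar variables $x=(x_1,\dots,x_{t+1})$, $h=(h_1,\dots,h_t)$ and $n=(n_2,\dots,n_t)$. In this proof $x_{t+1}$ stands for the output. Consider the form

$$\mathcal E=Q(x)+\sum_{j=1}^t\Big(\frac{h_j^2}{4\omega_j}-h_jx_j\Big)-\sum_{j=2}^tn_jx_j.$$

Call a subspace *positive* if the form is positive definite on it. Regard each $v_j$ as a vector with $h=n=0$. Define

$$H_j=\{x_1=\dots=x_j;\ \ h_i=0\text{ for }i<j;\ \ n_i=0\text{ for }i\le j\},$$

$$M_j=\{x_1=\dots=x_{j-1};\ \ h_i=n_i=0\text{ for }i<j\}.$$

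These spaces are nested:

$$\mathbb Rv_{t+1}\subset H_t\subset M_t\subset H_{t-1}\subset\dots\subset M_2\subset H_1.$$

We build a positive subspace $N$ by starting from $\mathbb Rv_{t+1}$ and adding one vector from each space in turn.

**Step 1: large positive subspaces exist.** For $j\ge2$ and $p\in[0,1]$, put $v(p)=(1-p)v_{j-1}+pv_j$. By (10), the function $Q(v(p))-\omega_jp^2$ is concave and positive at both endpoints. So it is positive on $[0,1]$. For $j=1$ we use only $p=1$, with $v(1)=v_1$.

Let $P$ be the span of $v(p)$ and the coordinate vectors of $h_j,\dots,h_t$. If $a$ is the coefficient of $v(p)$, then on $P$

$$\mathcal E=a^2Q(v(p))-aph_j+\sum_{i\ge j}\frac{h_i^2}{4\omega_i}.$$

Thus $P$ is positive.

For $j<i\le t$, let $z_i$ have $n_i=1$, $x_i=-\zeta$, and all other entries zero. The Gram matrix of the $z_i$ under $\mathcal E$ is $\zeta I+O(\zeta^2)$. Their cross terms with $P$ are $O(\zeta)$, because $x_i=0$ on $P$. By the Schur complement, adjoining them to $P$ preserves positivity for small $\zeta>0$. Taking $p=1$ gives:

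(i) $H_j$ contains a positive subspace of dimension $2(t-j)+2$.

Next let $j\ge2$, $\sigma\ge0$ and $\mathcal B=n_j(x_{j-1}-x_j)$. In $\mathcal E+\sigma\mathcal B$, the variable $n_j$ occurs only in the term $-(1+\sigma)n_j(x_j-px_{j-1})$, where $p=\sigma/(1+\sigma)$. For this $p$, the factor $x_j-px_{j-1}$ vanishes on $P$. The same argument now allows us to adjoin $z_j$ as well:

(ii) $M_j$ contains a subspace of dimension $2(t-j)+3$ that is positive for $\mathcal E+\sigma\mathcal B$.

**Step 2: extending $N$ in $H_j$.** At this stage $\dim N=2(t-j)+1$. By (i), the $\mathcal E$-orthogonal complement of $N$ in $H_j$ contains a vector $a^j$ with $\mathcal E(a^j)>0$. So $N+\mathbb Ra^j$ is positive. Positivity is an open condition, so we may perturb $a^j$ within $H_j$ to make its $h_j$ entry nonzero.

**Step 3: extending $N$ in $M_j$.** Now $N\subset H_j$ has dimension $2(t-j)+2$. Let $Z$ be its $\mathcal E$-orthogonal complement in $M_j$, so that $M_j=N\oplus Z$. Adding an element of $N$ does not change $\mathcal B$. Hence $\mathcal B$ takes a positive value on $Z$.

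We claim that some $b^j\in Z$ has both $\mathcal E(b^j)>0$ and $\mathcal B(b^j)>0$. The lemma of Yuan (1990) states that if two real quadratic forms are never simultaneously positive, then some convex combination of them is negative semidefinite. If the claim failed, we would therefore have $\mathcal E+\sigma\mathcal B\le0$ on $Z$ for some $\sigma\ge0$. But the subspace in (ii) has dimension $\dim N+1$, so it meets $Z$ in a nonzero vector. This is a contradiction. Adjoin $b^j$ to $N$.

**Step 4: the method.** Rescale each new vector and subtract multiples of the vectors chosen before it. In this way we arrange that every $a^j$ and $b^j$ has $x_1=0$, and that its only nonzero entry in $(h,n)$ is $h_j=1$ or $n_j=1$, respectively. These operations preserve membership in $H_j$ or $M_j$, and the sign of $\mathcal B(b^j)$.

Write $a^j_i$ and $b^j_i$ for the $x_i$ entries. Then $a^j_i=0$ for $i\le j$, $b^j_i=0$ for $i<j$, and $b^j_j=-r_j$ with $r_j>0$. Omitting the term $n_1$, define

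$$y_j=w_1+\sum_{i<j}\big(a^i_jh_i+b^i_jn_i\big),\qquad w_j=\Pi(y_j),\qquad n_j=\frac{y_j-w_j}{r_j},\qquad\hat w=y_{t+1}.$$

Put $x_j=w_j-w^*$ for $j\le t$, and $x_{t+1}=\hat w-w^*$. In each of the $d$ coordinates,

$$(x,h,n)=x_1v_{t+1}+\sum_jh_ja^j+\sum_jn_jb^j\in N.$$

So $\mathcal E$, summed over coordinates, is nonnegative. The projection inequality gives $\langle n_j,w_j-w^*\rangle\ge0$, and the lemma follows. □

*Proof of Theorem 2(a).* Take the certificate of Lemma 6, and run the method of Lemma 7 with $h_j=\mu_js_j$. All iterates are square integrable. By (8), (2), Lemma 7 and (9),

$$\begin{aligned}\mathbb Ef(\hat w)&\le\tau\sum_j\mu_j+\nu R^2+\mathbb E\Big[\sum_j\langle h_j,w_j\rangle-Q(w_1,\dots,w_t,\hat w)\Big]\\&\le\tau\sum_j\mu_j+\nu R^2+\kappa^2\sum_j\frac{\mu_j^2}{4\omega_j}\le v.\qquad\square\end{aligned}$$

### 4.4 Lower Bound

*Proof of Theorem 2(b).* Let $\kappa_0^2=\kappa^2-10q^2R^2$, and fix a chain admissible for $(\kappa_0,R)$. Mix it with a small chain, losing arbitrarily little value. We may then assume that all $u_j\ne0$ and that, for some $\sigma>0$,

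$$\varphi(x_j)\le\tau+\kappa_0\|u_j\|-\sigma\qquad(j\le t).$$

Extend $f$ to a large dimension $d$ by adding $\frac c2\|\cdot\|^2$ in the new coordinates. Apply a uniformly random rotation to the whole chain, keeping the same notation. Put $e_j=u_j/\|u_j\|$.

**The instance.** The initial point is $0$, the set $\mathcal W$ is the ball of radius $R$ about $0$, and the objective is $F(w)=f(w+x_1)$. Thus $w^*=-x_1\in\mathcal W$. Define

$$\delta_j(w)=w+u_1+\dots+u_{j-1},\qquad\text{so that}\qquad w-w^*=x_j+\delta_j(w).$$

Fix a small $\zeta>0$. Call $j\le t$ *valid* at $w$ if

$$|\langle\delta_j(w),e_i\rangle|\le\zeta\|\delta_j(w)\|\qquad\text{for }j\le i\le t+1.\tag{11}$$

If no index is valid, let $s(w)=\nabla F(w)$, whose norm is at most $2qR\le\kappa$. Otherwise take the least valid $j$ and, with $0/0=0$, let

$$s(w)=\kappa_0e_j+3qR\,\delta_j/\|\delta_j\|.$$

In the second case, with constants independent of $d$,

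$$\|s\|^2\le\kappa_0^2+9q^2R^2+O(\zeta),\qquad\langle s,w-w^*\rangle\ge\kappa_0\|u_j\|+3qR\|\delta_j\|-O(\zeta).$$

Smoothness gives

$$\varphi(x_j+\delta_j)-\varphi(x_j)\le q\|\delta_j\|\big(\|x_j+\delta_j\|+\|x_j\|\big)\le3qR\|\delta_j\|.$$

So (2) holds throughout $\mathcal W$ once $\zeta$ is small.

**What the method learns.** Fix any method and condition on its random seed. Simulate a run in which the answer at step $k$ considers only indices $j\le k$, and tests (11) only for $i<k$. The index $j=k$ always passes. By induction, the $k$th query and its vectors $\delta_j$, $j\le k$, depend only on $u_1,\dots,u_{k-1}$.

Given these, each $e_i$ with $i\ge k$ is uniform on the unit sphere of their orthogonal complement. By Chebyshev's inequality, each omitted test with $j\le k\le i$ fails with probability at most $1/(\zeta^2(d-t))$. As $d\to\infty$, the simulated and true runs therefore agree with probability tending to one.

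**The output.** The simulated output $\hat w$ depends only on $u_1,\dots,u_t$. Let $\hat x$ attain the value of the chain, and put $G=\nabla f(\hat x)$. Then $G$ is orthogonal to $u_1,\dots,u_t$, and its conditional law is rotation invariant in their orthogonal complement. Hence $|\langle G,\hat w\rangle|\le\zeta\|\hat w\|$ with probability tending to one.

Since $x_1-\hat x\in\operatorname{span}(u_1,\dots,u_t)$, convexity gives

$$F(\hat w)\ge f(\hat x)+\langle G,\hat w\rangle.$$

If $\|\hat w\|>R+\sqrt{2f(\hat x)/c}$, then strong convexity gives $F(\hat w)\ge f(\hat x)$ directly. Thus $F(\hat w)\ge f(\hat x)-O(\zeta)$ with probability tending to one, uniformly over methods.

Since $F\ge0$, some rotation gives expected error at least $f(\hat x)-O(\zeta)-o(1)$. Let $d\to\infty$, then $\zeta\to0$, and take the supremum over chains. □

### 4.5 Bounds

*Proof of Theorem 3.* (a) Apply Lemma 5 to an admissible chain with $y=u_{t+1}$, and put $\Lambda_j=\lambda_1+\dots+\lambda_j$. Then

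$$\bar x=u_{t+1}+\sum_{j\le t}\Lambda_ju_j,\qquad S=\sum_{j\le t}\Lambda_j(1-\Lambda_j)\|u_j\|^2.$$

The point $(1-\rho)\bar x+\rho y$ has the form $\hat x(\xi)$. So the value of the chain is at most

$$\theta\tau+\sum_j\big(\theta\kappa\lambda_j\|u_j\|-c\,g(\Lambda_j)\|u_j\|^2\big)\le\theta\tau+\frac{\theta^2\kappa^2}{4c}\sum_j\frac{\lambda_j^2}{g(\Lambda_j)}.$$

The function $g$ is concave and is maximized at $1$, so it is nondecreasing on $[0,1]$. Choose the $\Lambda_j$ to divide $I=\int_0^1g^{-1/2}$ into $t$ equal parts. Then $\lambda_j/\sqrt{g(\Lambda_j)}\le I/t$, which proves the bound.

Since $\beta\ge3\theta/4$ and $\alpha\ge\theta/4$, we have $g(r)\ge\frac\theta4\min\{1,r(3-2r)\}$. Hence

$$K\le\theta\Big(\sqrt2\arcsin\frac1{\sqrt3}+\frac12\Big)^2<1.9\,\theta.$$

(b) Let $m=\sqrt{qc}$. For $a>0$, put $r=\sqrt{a/m}$. Let $h_a$ be the even function with $h_a(0)=0$ and

$$h_a'(x)=\min\{qx,\ mr+c(x-r)\}\qquad(x\ge0).$$

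Then $h_a\in\mathcal F$ and $rh_a'(r)=a$. The two pieces meet at $(1-\theta)r$, and integration gives $h_a(r)=\theta a$.

Choose $\ell_1\in(0,1)$ with $\tau/m+\kappa^2\ell_1/c^2\le R^2$. Set $\ell_{j+1}=\ell_j-\ell_j^2$, so that $j\ell_j\to1$, and take $a=\tau+\kappa^2\ell_{t+1}/c$. Let $f$ be the direct sum of $\frac c2\|\cdot\|^2$ on $\mathbb R^t$ and $h_a$. Take the $u_j$ along the coordinate axes, with $\|u_j\|=\kappa\ell_j/c$ for $j\le t$ and $\|u_{t+1}\|=r$. Telescoping gives

$$\varphi(x_j)=a+\frac{\kappa^2}c(\ell_j-\ell_{t+1})=\tau+\kappa\|u_j\|,\qquad\|x_1\|^2\le\frac\tau m+\frac{\kappa^2\ell_1}{c^2}.$$

The chain is admissible and has value $\theta a$.

(c) We may assume $\tau>0$. Take $a=\tau$, $\mathcal W=[-r,r]$ and $w_1=0$. Consider the two objectives $h_\tau(w\pm r)$ with the common update term $s(w)=(c+m)w$. We have $|s|\le2mr\le\kappa$ and

$$\big(h_\tau'(w+r)-s(w)\big)(w+r)\le m(r-w)(r+w)\le\tau.$$

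By symmetry, (2) holds for both objectives, and no method can distinguish them. By convexity, their average at any output is at least $h_\tau(r)=\theta\tau$. □

*Proof of Corollary 4.* The upper bounds are Theorem 2(a).

For (5), take an admissible chain for horizon $t+n$, and put $\ell_j=c(c\|x_j\|^2-\tau)/\kappa^2$. This sequence is nonincreasing. Since $\varphi(x_j)\ge c\|x_j\|^2$, we have

$$\ell_j-\ell_{j+1}=c^2\|u_j\|^2/\kappa^2\ge\ell_j^2\qquad\text{whenever }\ell_j>0.$$

Hence $\ell_{n+1}\le1/n$, and so

$$\|x_{n+1}\|^2\le R_0^2:=\min\Big\{R^2,\ \frac\tau c+\frac{\kappa^2}{c^2n}\Big\}.$$

Deleting $u_1,\dots,u_n$ cannot lower the value. Therefore $V_t(\kappa,R_0)\ge V_{t+n}(\kappa,R)$.

Let $\eta=1-10q^2R_0^2/\kappa^2$, which we may assume is positive. Scaling by $\eta$ turns a chain admissible for $\kappa$ into one admissible for $\sqrt\eta\,\kappa$. Since $E_t$ is nondecreasing in $R$, Theorem 2(b) at radius $R_0$ gives $E_t\ge\eta V_{t+n}$. This implies (5).

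For (6), let $\eta=1-10q^2R^2/\kappa^2$. Consider the chain with $f=h_\tau$, $u_1=\dots=u_t=0$ and $u_{t+1}=\sqrt{\tau/m}$, or the zero chain if $\tau=0$. Mix it, with weight $1-\eta$, with any chain admissible for $(\kappa,R)$. The mixture is admissible for $(\sqrt\eta\,\kappa,R)$, and its value is at least the weighted average of the two values. Theorem 2(b) gives $E_t\ge\eta V_t+(1-\eta)\theta\tau$. □

## 5 Conclusions

Under the error condition of *AsynGrad*, the exact floor is $\tau\sqrt q/(\sqrt q+\sqrt c)$. Blending the last iterate with an average approaches it at rate $1/t$. The dimension-free minimax error is given by the chain formula $V_t$, up to the factors in Corollary 4, and projected linear methods suffice to achieve it. We leave open a closed form for $V_t$ and the exact minimax error when those factors are not close to one.
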